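# Optimal Acceleration Requires Chebyshev Steps: Rigorous Interpretation of Deep-Unfolded Iterative Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep-unfolded algorithms for sparse signal recovery converge much faster than the iterations they are built from, and their learned step sizes oscillate. Takabe and Wadayama used a quadratic model to propose Chebyshev steps as an interpretation. We prove this interpretation for nonlinear thresholding networks in noiseless high-dimensional Gaussian compressed sensing. In the first half of the study, we show that a network with two scalars per layer, and with no momentum or Onsager term, reduces the mean squared error asymptotically by the factor $\alpha$ per layer, where $\alpha$ is the number of nonzero entries per measurement. No first-order method has a better rate. We then prove the converse: every hard-thresholding network with this rate has asymptotically the same step-size distribution as the Chebyshev steps. The converse also holds for a broad class of other shrinkage functions. In the second half, we show that the nonlinearity forces the zig-zag shape. Under mild stability conditions, the step sizes of an optimal network change direction an unbounded number of times, whereas monotone step sizes are optimal in the quadratic model.

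## I. Introduction

Deep unfolding treats the iterations of an algorithm as the layers of a network and learns their parameters from data [2]. For sparse signal recovery, learning a few scalars per layer already gives a large gain in convergence speed. The step sizes learned by the trainable iterative shrinkage-thresholding algorithm (TISTA) form a zig-zag sequence [3], and similar patterns appear in other unfolded thresholding algorithms [4].

Takabe and Wadayama [1] asked where this acceleration and this shape come from. They studied deep-unfolded gradient descent (DUGD) on a quadratic function and found numerically that the learned step sizes are close to a permutation of the *Chebyshev steps*. They also proved local convergence of periodic Chebyshev relaxation for nonlinear iterations with a Hermitian Jacobian.

The quadratic model leaves two questions about the original nonlinear networks open. First, must a well-tuned thresholding network use Chebyshev steps? Second, why should the steps oscillate? Their order has no effect on the output of DUGD, so in that model the zig-zag is a by-product of training.

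Linearization at the solution does not answer these questions. The thresholds are free parameters, the estimated support keeps changing, and the early layers contribute nonlinear terms that are exponentially larger than the final error. In principle, a network could use these terms to accelerate by a different mechanism.

This study answers both questions for Gaussian compressed sensing, in two parts. The contributions of the first part are 1) a thresholding network that starts from zero and attains the best convergence rate of any first-order method, throughout the region where $\ell_1$ minimization succeeds (Theorem 1), and 2) a proof that this rate forces the step sizes to be distributed like Chebyshev steps (Theorem 2). The second result is our main theorem. Its proof attaches a residual polynomial to the nonlinear network by means of a determinant and an entropy inequality.

The contributions of the second part are 1) a proof that optimality at the last layer already forces oscillation in a stable network (Theorem 3), and 2) a proof that optimality at all large depths forces the full Chebyshev distribution in every window of proportional length (Corollary 2).

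Section II describes the setting and earlier work. Section III contains the first part and Section IV the second. Section V summarizes the results and their scope. The proofs of the lemmas and theorems are in the Supplemental Material.

## II. Preliminaries

### A. Notation

Bold letters denote vectors and matrices, and $|\mathbf v|$ is the Euclidean norm. For real random variables, $\langle V,V'\rangle:=\mathsf E[VV']$ and $\|V\|:=\langle V,V\rangle^{1/2}$. The indicator of an event $F$ is $1_F$. For a polynomial $f$ and an interval $K$, we write $\|f\|_K:=\max_{z\in K}|f(z)|$. The letters $c$ and $C$ denote positive constants that do not depend on the depth and may change between lines.

For $\zeta\sim\mathcal N(0,1)$, we define
$$
\psi(x):=\sup_{\mathsf P(F)\le x}\mathsf E[\zeta^21_F],\qquad
\delta_1(p):=\min_{\theta>0}\left\{p(1+\theta^2)+(1-p)\,\mathsf E(|\zeta|-\theta)_+^2\right\}.
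$$
We have $\psi(x)=O(x\log(1/x))$ as $x\to0$. The function $\delta_1$ is the Donoho–Tanner threshold for $\ell_1$ recovery [10].

### B. Deep-unfolded thresholding

We use the sparse recovery model of [1, Sec. IV], without noise and with normalized columns. The entries of $\mathbf x\in\mathbb R^n$ are independent. Each is zero with probability $1-p$ and is $\mathcal N(0,1)$ otherwise. The independent matrix $\mathbf A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries, and $\mathbf y=\mathbf A\mathbf x$. We let $n\to\infty$ with $m/n\to\delta$, where $0<p<\delta<1$.

A *network of depth $T$* is the recursion
$$
\mathbf x^{(t+1)}=\eta_t\left(\mathbf x^{(t)}+\gamma_t\mathbf A^{\mathsf T}(\mathbf y-\mathbf A\mathbf x^{(t)})\right),\qquad \mathbf x^{(0)}=\mathbf 0,\quad 0\le t<T. \tag{1}
$$
Its parameters are deterministic and independent of $n$. Each step size $\gamma_t$ is a nonzero real number. Each shrinkage function $\eta_t$ acts entrywise, is continuous outside a finite set, grows at most linearly, and is not almost everywhere constant.

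Soft thresholding is $\eta(r)=\operatorname{sign}(r)(|r|-\theta)_+$, and hard thresholding is $\eta(r)=r1_{\{|r|>\theta\}}$. We call a family $\eta(r;\theta)$, $\theta>0$, *unbiased* if, for a fixed $\nu\ge1$, it equals $0$ for $|r|\le\theta$, equals $r$ for $|r|>\nu\theta$, and lies between $0$ and $r$ otherwise. Hard thresholding and continuous firm thresholding are examples.

The performance measure is the mean squared error (MSE)
$$
D_t:=\lim_{n\to\infty}n^{-1}\mathsf E|\mathbf x^{(t)}-\mathbf x|^2 ,
$$
which exists by Lemma 1. Thus $n\to\infty$ is always taken before $T\to\infty$. We put
$$
\alpha:=p/\delta,\qquad K:=\left[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2\right]. \tag{2}
$$
The interval $K$ is the Marchenko–Pastur spectrum of $\mathbf A^{\mathsf T}\mathbf A$ restricted to the support of $\mathbf x$.

### C. Brief review of related results

*1) Chebyshev steps.* Define $\beta_{s,t}(z):=\prod_{j=s}^{t-1}(1-\gamma_jz)$, an empty product being one. For a quadratic function with spectrum in $K$, the error of gradient descent is governed by $\|\beta_{0,k}\|_K$. This norm is minimized by the Chebyshev steps of length $k$ [5], [1],
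$$
\gamma_j^{ch}=\left[1+\alpha+2\sqrt\alpha\cos\left(\frac{2j+1}{2k}\pi\right)\right]^{-1},\qquad 0\le j<k. \tag{3}
$$
Their polynomial $\beta_k^{ch}$ satisfies $\|\beta_k^{ch}\|_K=2/(\alpha^{-k/2}+\alpha^{k/2})\le2\alpha^{k/2}$. As $k\to\infty$, the reciprocals of (3) follow the arcsine law $\mu$ on $K$. This is the law of $1+\alpha+2\sqrt\alpha\cos\vartheta$ for $\vartheta$ uniform on $[0,\pi]$.

Suitable orderings make Chebyshev steps stable under perturbations [6]. Random steps with arcsine reciprocals also accelerate separable convex problems [7]. In the worst case over all smooth strongly convex functions, however, predetermined positive steps cannot reach the Chebyshev rate [8].

*2) Limits of first-order methods.* Celentano, Montanari and Wu [9, Thm. 1] considered all methods that alternate products with $\mathbf A$ and $\mathbf A^{\mathsf T}$ with entrywise Lipschitz functions of the entire past. In our model, they show that the limiting MSE after $t$ iterations is at least $d_t$, where $d_0=p$ and $d_{t+1}=\operatorname{mmse}(d_t/\delta)$. Here $\operatorname{mmse}(v)$ is the least MSE for one signal entry observed in Gaussian noise of variance $v$. Revealing the support gives $\operatorname{mmse}(v)\ge pv/(1+v)$, and hence
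$$
d_t\ge p(1-\alpha)\alpha^t. \tag{4}
$$
The value $d_t$ is attained by Bayes approximate message passing (AMP), which uses an Onsager memory term that (1) does not have.

*3) Unfolded and accelerated thresholding.* Chen et al. [11] proved linear convergence of unfolded ISTA with suitable weight matrices under a coherence condition. Ablin et al. [12] related learned step sizes to the largest eigenvalue of the Gram matrix on the support. Momentum accelerates hard thresholding [13], in particular after the support has been identified [14]. We know of no earlier result that determines the step-size distribution of optimal networks of the form (1).

## III. Chebyshev Steps for Iterative Thresholding

In this section, we reduce (1) to a recursion for scalar random variables. We then show that Chebyshev steps are sufficient and necessary for the optimal rate.

### A. Scalar model

Let $B$ be Bernoulli with mean $p$, and let $\xi_0,\xi_1,\dots$ be standard Gaussian variables, all independent. Put $X:=B\xi_0$ and $S:=\{B=1\}$. Let $\mathcal F_t$ be the $\sigma$-field generated by $B,\xi_0,\dots,\xi_t$.

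Start from $X_0:=0$ and write $E_t:=X-X_t$. Let $Q_0,Q_1,\dots$ be the Gram–Schmidt orthonormalization of $E_0,E_1,\dots$ in $L^2$, and put $\sigma_t:=\langle E_t,Q_t\rangle$. Define
$$
Y_t:=Q_t+\frac{\xi_{t+1}}{\sqrt\delta},\qquad
R_t:=X_t+\gamma_t\sum_{i\le t}\langle Y_i,E_t\rangle Y_i,\qquad
X_{t+1}:=\eta_t(R_t). \tag{5}
$$
The variables $X_t$ and $Q_t$ are $\mathcal F_t$-measurable, and
$$
R_t=\gamma_t\sigma_t\delta^{-1/2}\xi_{t+1}+(\text{an }\mathcal F_t\text{-measurable variable}). \tag{6}
$$
The following lemma is a form of state evolution. It follows from the Gaussian conditioning method [15], [16]; see App. B.

**Lemma 1.** *For every network, $\sigma_t>0$ and $D_t=\|E_t\|^2$ for all $t$.*

For a network of depth $T$, define operators on $L^2$ by
$$
JV:=\delta^{-1/2}\sum_{i<T}\langle Q_i,V\rangle\,\xi_{i+1},\qquad G:=(I+J)(I+J)^* .
$$
Then $\|G\|\le\bar\lambda:=(1+\delta^{-1/2})^2$. The operator $I+J$ sends $Q_i$ to $Y_i$ for $i<T$ and fixes the orthogonal complement of these vectors. Hence $GV=\sum_{i\le t}\langle Y_i,V\rangle Y_i$ for $V\in\operatorname{span}(E_0,\dots,E_t)$ and $t<T$. Writing $\Theta_t:=R_t-X_{t+1}$ for the amount removed by shrinkage, we obtain
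$$
R_t=X_t+\gamma_tGE_t,\qquad E_{t+1}=(I-\gamma_tG)E_t+\Theta_t. \tag{7}
$$

We have $\|J^*V\|=\delta^{-1/2}\max_\zeta\langle\zeta,V\rangle$, where $\zeta$ ranges over the unit-norm linear combinations of $\xi_1,\dots,\xi_T$. Each such $\zeta$ is standard Gaussian and independent of $(B,\xi_0)$. By the Cauchy–Schwarz inequality, if $V$ vanishes outside $S\cup F$, then
$$
\|J^*V\|^2\le\left(\alpha+\psi(\mathsf P(F))/\delta\right)\|V\|^2. \tag{8}
$$

The next lemma recovers the bound (4) for our networks and describes the networks that come close to it. Put $N_t:=B\xi_t/\sqrt p$.

**Lemma 2.** *For every network of depth $T$, the quantity*
$$
\Gamma:=\log\frac{D_T}{p(1-\alpha)\alpha^T}
$$
*is nonnegative. There are signs $\varsigma_t\in\{\pm1\}$ such that $\tilde Q_t:=Q_t-\varsigma_tN_t$ satisfies*
$$
\sum_{t=1}^T\|\tilde Q_t\|^2\le\frac{16\,\Gamma}{1-\alpha}. \tag{9}
$$

The proof is in App. C. We call a family of networks with depths $T\to\infty$ *optimal* if $D_T^{1/T}\to\alpha$, or equivalently if $\Gamma=o(T)$. All parameters may depend on $T$, and the definition involves only the last layer.

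### B. Convergence acceleration by Chebyshev steps

A *Chebyshev block of order $k$* consists of $k+1$ layers with step sizes $1,\gamma_0^{ch},\dots,\gamma_{k-1}^{ch}$. Its first layer removes most of the error outside the support. With suitable thresholds, the remaining layers act almost linearly on a set slightly larger than the support. Letting $k$ grow slowly gives the following theorem, proved in App. D.

**Theorem 1.** *Let $\delta>\delta_1(p)$, and fix an unbiased family of shrinkage functions. There is an infinite network, consisting of finitely many soft-thresholding layers followed by Chebyshev blocks that use this family, such that*
$$
\lim_{t\to\infty}D_t^{1/t}=\alpha .
$$
*If $p+\psi(p)\le\delta/20$, the same limit is attained with hard thresholding in every layer.*

By (4), no first-order method has a smaller rate. In this region, momentum, the Onsager term and the Bayes denoiser therefore cannot improve the exponent.

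### C. Necessity of Chebyshev steps

We say that a shrinkage function $\eta$ has *unit slope above $a$* if there is a constant $b$ such that
$$
\eta(r)>a\quad\Longrightarrow\quad\eta(r)=r-b. \tag{10}
$$
Soft and hard thresholding have unit slope above $0$ for every threshold. An unbiased function has unit slope above $\nu\theta$. Condition (10) places no restriction on outputs below $a$.

**Theorem 2.** *Consider an optimal family of networks. Assume that one of the following conditions holds for some $s=o(T)$.*

- *(H) Every layer $t\ge s$ uses hard thresholding, with an arbitrary threshold.*
- *(U) Every layer $t\ge s$ has unit slope above a fixed $a\ge0$, and $\sum_{t=s+1}^TD_t\to0$.*

*Then the empirical distribution of $1/\gamma_0,\dots,1/\gamma_{T-1}$ converges weakly to $\mu$. In particular, for every $\vartheta\in[0,\pi]$,*
$$
\frac1T\,\#\left\{t<T:\ \gamma_t\le\frac1{1+\alpha+2\sqrt\alpha\cos\vartheta}\right\}\longrightarrow\frac\vartheta\pi. \tag{11}
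$$

Under (H), nothing is assumed about the signs or sizes of the steps, or about the errors of the hidden layers. Some restriction on $\eta_t$ is to be expected. Even for a quadratic problem, layers $\eta_t(r)=c_tr$ with a constant step size realize a dense set of residual polynomials by Horner's rule.

The proof, given in App. E, uses the determinant
$$
\Phi(z)\ \propto\ \det\operatorname{Cov}\Big(\big(E_T,(G-z)Q_0,\dots,(G-z)Q_{T-1}\big),\ \big(E_T,GQ_0,\dots,GQ_{T-1}\big)\Big).
$$
The covariance is conditioned on an event on which the late shrinkage functions act as translations. This polynomial in $z$ vanishes at the reciprocals of the late step sizes. Lemma 2 bounds it from above on $K$, and conservation of differential entropy bounds it from below at $z=0$. Together, these bounds make $\Phi$ asymptotically extremal for the Chebyshev problem, which determines the distribution of its zeros.

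### D. Learned step sizes

Let $\mathcal H_{T,s}$ be the class of depth-$T$ networks that use hard thresholding in all layers $t\ge s$. Ideal supervised training minimizes $D_T$ over this class.

**Corollary 1.** *Let $\delta>\delta_1(p)$. There is $s_0$ such that, whenever $s_0\le s=o(T)$,*
$$
\inf_{\mathcal H_{T,s}}D_T=\alpha^Te^{o(T)}.
$$
*Any networks in $\mathcal H_{T,s}$ whose losses are within a factor $e^{o(T)}$ of this infimum satisfy (11). If $p+\psi(p)\le\delta/20$, these statements hold with $s_0=0$.*

Indeed, Lemma 2 and Theorem 1 give the infimum, and Theorem 2 then applies. Thus the sorted step sizes of an ideally trained network follow the sorted Chebyshev steps, as was observed for DUGD in [1].

For example, take $p=0.1$ and $\delta=0.5$, the ratios used in [1]. Then $\delta_1(p)\approx0.33$, and the optimal rate is $\alpha=0.2$, or $7.0$ dB per layer. Optimally tuned soft-threshold AMP has the rate $\delta_1(p)/\delta\approx0.66$ [10], or $1.8$ dB per iteration. The optimal step sizes fill the interval $[0.48,3.27]$. Almost all of them exceed the classical stability limit $2/\bar\lambda\approx0.34$.

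## IV. Zig-Zag Shape of Optimal Step Sizes

Theorem 2 determines the values of the step sizes. In this section, we study their order.

### A. Optimality at the last layer

In DUGD, monotone step sizes are both optimal and stable. To see this, arrange the Chebyshev steps of length $T$ in increasing order and put $q_0:=1-\min K/\max K$. For $z\in K$, the factors $1-\gamma_tz$ decrease with $t$ and are at most $q_0$. The factors of modulus greater than $q_0$ therefore form a final segment. The minimax property gives $|\beta_{0,T}(z)|\le q_0^T$, so $|\beta_{0,t}(z)|\le q_0^t$ for every $t\le T$.

A thresholding network cannot behave in this way.

**Theorem 3.** *Consider an optimal family whose first $s$ layers do not depend on $T$, where $s\ge0$ is fixed. Suppose that the other layers use hard thresholding, with step sizes in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. Suppose also that, for some fixed $q\in(0,1)$,*
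$$
D_t\le p\,q^{t-s}\qquad(s<t\le T). \tag{12}
$$
*Then there are $\ell>0$ and an integer $\Lambda\ge3$ with the following property. For each fixed $u\in(0,1/\Lambda)$ and all large $T$, with $k=\lceil uT\rceil$,*
$$
\max_{k\le t\le\Lambda k}\gamma_t-\min_{k\le t\le\Lambda k}\gamma_t\ \ge\ \ell. \tag{13}
$$
*Consequently, the total variation of the step-size sequence and its number of changes of direction both tend to infinity.*

See App. F for the proof. The rate $q$ may be arbitrarily close to one. The networks of Theorem 1 with hard thresholding in their blocks satisfy all the assumptions.

The reason for the oscillation is that small signal entries are indistinguishable from zeros in the early layers. Thresholding erases them and thereby keeps creating new error. Only later layers can damp this error, so the early layers must not use up the steps belonging to one part of the spectrum.

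### B. Optimality at all large depths

A network that may be stopped at any depth must oscillate more strongly.

**Corollary 2.** *Suppose that an infinite network satisfies $D_t^{1/t}\to\alpha$, and that all but finitely many of its layers have unit slope above a fixed $a\ge0$. For any $0\le u<v$, the empirical distribution of $\{1/\gamma_t:uT\le t<vT\}$ converges weakly to $\mu$.*

To prove this, apply Theorem 2 to each truncation, using (U) with $s$ equal to the integer part of the square root of the depth. Then subtract the counts up to $uT$ from those up to $vT$.

Every such window thus contains steps near both ends of the Chebyshev range. In particular, neither an eventually periodic nor an eventually monotone step-size sequence attains the optimal rate in this class of networks.

## V. Conclusion

In the first half of this study, we showed that scalar step sizes and thresholds suffice to reach the best exponent of first-order sparse recovery, and that reaching it forces the Chebyshev distribution. In the second half, we showed that the zig-zag shape is necessary for stable optimal thresholding networks, although it is unnecessary in the quadratic model.

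The results concern noiseless Gaussian measurements, the limit $n\to\infty$ followed by $T\to\infty$, and optimality up to subexponential factors. They describe near-optimal parameters and do not assert that a particular training algorithm finds them. The pseudo-inverse step and the Bayes shrinkage function of TISTA itself are not covered.

# Supplemental Material

## Appendix A. Chebyshev Polynomials and the Arcsine Law

Put $\phi(z):=\int\log|1-z/\lambda|\,d\mu(\lambda)$. This function is continuous on $\mathbb C$ and harmonic outside $K$. It satisfies $\phi(0)=0$ and equals $\log\sqrt\alpha$ on $K$. Thus $\phi-\log\sqrt\alpha$ is the Green function of the complement of $K$. The Bernstein–Walsh inequality [17, Thm. 5.5.7] states that every polynomial $f$ of degree at most $T$ satisfies
$$
|f(z)|\le\alpha^{-T/2}\|f\|_K\,e^{T\phi(z)}\qquad(z\in\mathbb C). \tag{14}
$$
In particular, $f(0)=1$ implies $\|f\|_K\ge\alpha^{T/2}$. The next lemma is a standard result of Jentzsch–Szegő type [18].

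**Lemma 3.** *Suppose that $\deg\Phi_T\le T$, $\Phi_T(0)=1$ and $\|\Phi_T\|_K\le\alpha^{T/2}e^{o(T)}$. Then the zero-counting measure of $\Phi_T$, divided by $T$, converges weakly to $\mu$.*

*Proof.* The subharmonic functions $v_T:=T^{-1}\log|\Phi_T|$ satisfy $v_T\le\phi+o(1)$ by (14), and $v_T(0)=0$. By compactness of subharmonic functions [19, Thm. 4.1.9], every subsequence has a further subsequence converging in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function $v$ with $v\le\phi$ and $v(0)\ge0$.

The maximum principle on the connected set $\mathbb C\setminus K$ gives $v=\phi$ there, and hence almost everywhere in $\mathbb C$. Taking Laplacians gives vague convergence of the normalized counting measures to $\mu$. Their masses are at most one and $\mu$ has mass one, so the convergence is weak. ∎

## Appendix B. Proof of Lemma 1

We have $\sigma_0=\sqrt p$. If $\sigma_t>0$, then (6) shows that $R_t$ is a nondegenerate Gaussian variable conditionally on $\mathcal F_t$. Since $\eta_t$ is not almost everywhere constant, $E_{t+1}$ is not $\mathcal F_t$-measurable. Hence $\sigma_{t+1}>0$.

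Put $\mathbf e_t:=\mathbf x-\mathbf x^{(t)}$. Orthonormalize these vectors to obtain $\mathbf q_0,\mathbf q_1,\dots$, using a measurable completion rule in case of linear dependence. Orthonormalize $\mathbf A\mathbf q_0,\mathbf A\mathbf q_1,\dots$ to obtain $\mathbf u_0,\mathbf u_1,\dots$, and put $\mathbf w_i:=\mathbf A^{\mathsf T}\mathbf u_i$. Since $\mathbf A\mathbf e_t\in\operatorname{span}(\mathbf u_0,\dots,\mathbf u_t)$,
$$
\mathbf A^{\mathsf T}\mathbf A\mathbf e_t=\sum_{i\le t}(\mathbf w_i^{\mathsf T}\mathbf e_t)\,\mathbf w_i. \tag{15}
$$

Reveal $\mathbf x,\mathbf A\mathbf q_0,\mathbf w_0,\mathbf A\mathbf q_1,\mathbf w_1,\dots$ in this order. At each stage, $\mathbf A$ or $\mathbf A^{\mathsf T}$ is applied to a vector that is already known. The block of $\mathbf A$ between the orthogonal complements of the vectors used so far therefore remains conditionally i.i.d. $\mathcal N(0,1/m)$. Also, $\mathbf u_i^{\mathsf T}\mathbf A\mathbf q_j=0$ for $j<i$. It follows that
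$$
\mathbf w_i=\chi_i\mathbf q_i+m^{-1/2}\mathbf P_i^\perp\mathbf g_{i+1}.
$$
Here $\chi_i>0$, the variable $m\chi_i^2$ is chi-squared with $m-i$ degrees of freedom, and $\mathbf P_i^\perp$ projects away from $\mathbf q_0,\dots,\mathbf q_i$. After adding independent components in those directions, $\mathbf g_{i+1}$ is a standard Gaussian vector independent of everything before it.

Write $\approx$ for equality up to a vector of norm $o(\sqrt n)$ in probability. Then $\sqrt n\,\mathbf w_i\approx\sqrt n\,\mathbf q_i+\delta^{-1/2}\mathbf g_{i+1}$. For a function $V$ of $(X,\xi_1,\xi_2,\dots)$, let $[V]\in\mathbb R^n$ be its entrywise evaluation at $(\mathbf x,\mathbf g_1,\mathbf g_2,\dots)$.

Assume inductively that $\mathbf e_i\approx[E_i]$ for $i\le t$. By the law of large numbers, the normalized Gram matrix of these vectors converges to the nonsingular Gram matrix of $E_0,\dots,E_t$. Hence $\sqrt n\,\mathbf q_i\approx[Q_i]$ and $\sqrt n\,\mathbf w_i\approx[Y_i]$. By (15), the argument $\mathbf r$ of $\eta_t$ in (1) satisfies $\mathbf r\approx[R_t]$.

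The joint empirical law of the entries of $\mathbf r$ and $[R_t]$ thus converges in probability, weakly and with second moments, to the law of $(R_t,R_t)$. The function $(\eta_t(r)-\eta_t(r'))^2$ has quadratic growth. It is continuous almost everywhere for the limiting law because $R_t$ has a density. Therefore $\mathbf e_{t+1}\approx[E_{t+1}]$.

Finally, for fixed $t$, the norm $|\mathbf e_t|$ is at most a constant times $(1+\|\mathbf A\|^2)^t(|\mathbf x|+\sqrt n)$. Hence $|\mathbf e_t|^2/n$ is uniformly integrable, and its mean converges to $\|E_t\|^2$. ∎

## Appendix C. Proof of Lemma 2

Let $\mathcal L$ be the linear functional on $\operatorname{span}(E_0,\dots,E_T)$ with $\mathcal L(E_t)=1$ for all $t$. Put
$$
h_i:=\mathcal L(Q_i),\qquad Z_i:=h_iX+\delta^{-1/2}\xi_{i+1}. \tag{16}
$$
The difference $Y_i-Z_i=Q_i-h_iX$ is a linear combination of $X_0,\dots,X_i$. By induction in (5), $X_t$ is a deterministic function of $Z_0,\dots,Z_{t-1}$.

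Conditionally on $S$, the centered Gaussian variable $\xi_0-\sqrt\delta\sum_{i<t}h_i\xi_{i+1}$ is uncorrelated with $Z_0,\dots,Z_{t-1}$, so it is independent of them. Therefore
$$
U_t:=p^{-1/2}N_0-\alpha^{-1/2}\sum_{i<t}h_iN_{i+1}
$$
is orthogonal to $X_0,\dots,X_t$ and satisfies $\langle U_t,X\rangle=1$. It thus represents $\mathcal L$ on $\operatorname{span}(E_0,\dots,E_t)$, and its projection onto this space is $\sum_{i\le t}h_iQ_i$.

Define $H_t:=\alpha/(p(1-\alpha))+\sum_{i\le t}h_i^2$ for $t\ge-1$. For $t\ge0$, define
$$
\Delta_t:=U_t-\sum_{i\le t}h_iQ_i,\qquad \epsilon_t:=\frac{\alpha\|\Delta_t\|^2}{H_{t-1}}.
$$
The $N_i$ are orthonormal, so Pythagoras' theorem gives $\|\Delta_t\|^2=H_{t-1}/\alpha-H_t$. Thus $H_t=(1-\epsilon_t)H_{t-1}/\alpha$, with $0\le\epsilon_t<1$, and
$$
H_t=\frac{\alpha^{-t}}{p(1-\alpha)}\prod_{i=0}^t(1-\epsilon_i). \tag{17}
$$
Since $1=\mathcal L(E_T)^2\le H_TD_T$, we obtain $0\le\sum_{t=0}^T\epsilon_t\le\Gamma$.

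For $t\ge1$, we have $\Delta_{t-1}-\Delta_t=\alpha^{-1/2}h_{t-1}N_t+h_tQ_t$. If $\epsilon_{t-1}\le(1-\alpha)/2$, then
$$
h_{t-1}^2=H_{t-1}\left(1-\frac{\alpha}{1-\epsilon_{t-1}}\right)\ge\frac{1-\alpha}2H_{t-1}.
$$
The squared distance from $N_t$ to the line through $Q_t$ then satisfies
$$
1-\langle N_t,Q_t\rangle^2\le\frac{\alpha\|\Delta_{t-1}-\Delta_t\|^2}{h_{t-1}^2}\le\frac{4(\epsilon_{t-1}+\epsilon_t)}{1-\alpha}.
$$
If $\epsilon_{t-1}>(1-\alpha)/2$, the inequality between the outer terms is trivial. Choose $\varsigma_t$ with $\varsigma_t\langle N_t,Q_t\rangle\ge0$. Then $\|\tilde Q_t\|^2\le2(1-\langle N_t,Q_t\rangle^2)$, and summation gives (9). ∎

## Appendix D. Proof of Theorem 1

We first analyze one block.

**Lemma 4.** *There is $C_1\ge1$ such that, for every $k\ge1$, some $\rho_k>0$ has the following property. Any network with $\|E_t\|\le\rho_k$ can be extended by a Chebyshev block of order $k$ so that*
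$$
\|E_{t+j}\|\le C_1^j\|E_t\|\quad(0\le j\le k+1),\qquad \|E_{t+k+1}\|\le3C_1\alpha^{k/2}\|E_t\|.
$$

*Proof.* Put $\epsilon:=\|E_t\|$, and count layers from the beginning of the block. In this proof, asymptotic notation refers to $\epsilon\to0$ with $k$ fixed, uniformly over the preceding layers. Let $\hat E_j:=X-R_j=(I-\gamma_jG)E_j$. This variable is determined before the threshold $\theta_j$ is chosen.

*Choice of thresholds.* We use the pigeonhole principle over scales. Let $I_{-1}:=(\epsilon^{0.9},\epsilon^{0.8}]$ and $n_\epsilon:=\lceil\log\log(1/\epsilon)\rceil$. For $j=0,\dots,k$, divide $I_{j-1}$ into $n_\epsilon$ intervals of equal logarithmic length. One of them, $I_j=(\theta_j,\theta_j']$, satisfies
$$
\mathsf E\left[\hat E_j^2\,1_{\{|\hat E_j|\in I_j\}}\right]\le\|\hat E_j\|^2/n_\epsilon. \tag{18}
$$
Use $\theta_j$ as the threshold of layer $j$. The intervals are nested, and $\log(\theta_k'/\theta_k)=0.1\log(1/\epsilon)/n_\epsilon^{k+1}\to\infty$.

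*A first bound.* Let $S_0:=\{0<|X|\le2\nu\epsilon^{0.8}\}$. We have $|\Theta_j|\le|R_j|1_{\{|R_j|\le\nu\theta_j\}}$, so $\|\Theta_j1_{S_0}\|=O(\epsilon^{1.2})$. On $S^c$, we have $|\Theta_j|\le|R_j|=|\hat E_j|$. On $S\setminus S_0$,
$$
\Theta_j\ne0\quad\Longrightarrow\quad|\hat E_j|>\nu\epsilon^{0.8}\ge|\Theta_j|. \tag{19}
$$
Thus $\|E_{j+1}\|\le2\|\hat E_j\|+o(\epsilon)$. The reciprocals of all steps in the block lie in $K$. This proves the first assertion for small $\epsilon$, with $C_1:=1+2\bar\lambda/\min K$.

*Approximate linearity.* Let $F:=\bigcup_{j\le k}\{|\hat E_j|>\theta_k'\}$, and let $\Pi$ be multiplication by $1_{S\cup F}$. Markov's inequality gives $\mathsf P(F)=O(\epsilon^2/\theta_k'^2)=o(1)$. We bound $E_{j+1}-\Pi\hat E_j$ on three sets.

- On $F$, it equals $\Theta_j$ and has modulus at most $\nu\theta_k$. Its norm there is $O(\epsilon\theta_k/\theta_k')=o(\epsilon)$.
- On $S\setminus F$, it equals $\Theta_j$ and vanishes outside $S_0$ by (19). Its norm there is $o(\epsilon)$.
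- Outside $S\cup F$, its modulus is at most $|\hat E_j|1_{\{|\hat E_j|\in I_j\}}$. Its norm there is $o(\epsilon)$ by (18).

Hence $E_{j+1}=\Pi(I-\gamma_jG)E_j+o(\epsilon)$ in $L^2$ for $0\le j\le k$. It follows that
$$
E_{k+1}=\beta_k^{ch}(\Pi G\Pi)\,\Pi E_1+o(\epsilon).
$$
Since $\langle V,GV\rangle=\|V+J^*V\|^2$, (8) places the spectrum of $\Pi G\Pi$ on the range of $\Pi$ within distance $o(1)$ of $K$. Therefore $\|E_{k+1}\|\le(2C_1\alpha^{k/2}+o(1))\epsilon$. ∎

Next, we show that the initial layers can make the error arbitrarily small. These two arguments adapt standard ones, for $\ell_1$ recovery [21] and for hard thresholding with decreasing thresholds [22].

*Soft-thresholding start.* Use $s$ layers with step size $1/\bar\lambda$ and threshold $s^{-1/2}/\bar\lambda$. By (7), these layers run the proximal gradient method in $L^2$ on
$$
\mathcal C(V):=\tfrac12\langle X-V,G(X-V)\rangle+s^{-1/2}\mathsf E|V|.
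$$
The basic proximal gradient inequality [20, Lemma 2.3], which holds in any Hilbert space, states that, for every $V$,
$$
\mathcal C(X_{t+1})-\mathcal C(V)\le\tfrac{\bar\lambda}2\left(\|X_t-V\|^2-\|X_{t+1}-V\|^2\right).
$$
Taking $V=X_t$ shows monotonicity. Summing with $V=X$ then gives $\mathcal C(X_s)\le\mathcal C(X)+\bar\lambda p/(2s)$. Hence
$$
\|(I+J^*)E_s\|\le Cs^{-1/4},\qquad \mathsf E|X_s|-\mathsf E|X|\le Cs^{-1/2}.
$$

Choose a standard Gaussian $\zeta$, independent of $X$, such that $\sqrt\delta\|J^*E_s\|=\langle\zeta,X_s-X\rangle$. Let $\theta$ attain the minimum defining $\delta_1(p)$. Let $W$ equal $\operatorname{sign}X$ on $S$, and let it equal $\zeta/\theta$ clipped to $[-1,1]$ on $S^c$. Then $\|\zeta-\theta W\|^2=\delta_1(p)$ and $\langle W,X_s-X\rangle\le\mathsf E|X_s|-\mathsf E|X|$. Consequently,
$$
\|E_s\|\le\|(I+J^*)E_s\|+\|J^*E_s\|\le\sqrt{\delta_1(p)/\delta}\,\|E_s\|+Cs^{-1/4}.
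$$
Thus $\|E_s\|\to0$ when $\delta>\delta_1(p)$.

*Hard-thresholding start.* Assume $p+\psi(p)\le\delta/20$, and put $c_0:=2/\sqrt{20}+1/20<1/2$. Suppose that $E_t$ vanishes outside $S\cup F_t$ with $\mathsf P(F_t)\le p$, as it does for $t=0$. Take $\gamma_t=1$, and put $\hat E:=(I-G)E_t$. Since $G-I=J+J^*+JJ^*$, (8) and duality give
$$
\|\hat E1_{S\cup F}\|\le c_0\|E_t\|\qquad\text{whenever }\mathsf P(F)\le p.
$$
Use the threshold $\theta:=c_0\|E_t\|/\sqrt p$, and let $F_{t+1}:=S^c\cap\{|\hat E|>\theta\}$. Then $\mathsf P(F_{t+1})\le p$, since otherwise a subset of probability $p$ would violate the last inequality. We have $E_{t+1}=\hat E1_{S\cup F_{t+1}}+\Theta_t1_S$ with $|\Theta_t|\le\theta$. Hence $\|E_{t+1}\|\le2c_0\|E_t\|$, and the error tends to zero.

*Concatenation.* Decrease $\rho_k$ so that $C_1^{k+1}\rho_k<\sqrt p$. Choose $k_0$ with $3C_1\alpha^{k_0/2}\le1/2$, and use one of the two starts to reach $\|E_s\|\le\rho_{k_0}$. Append blocks from Lemma 4, beginning with order $k_0$. Increase the order from $k$ to $k+1$ at the first block end at which $\|E_t\|\le\rho_{k+1}$ and $t\ge(k+1)^2$.

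Each block at least halves the error, so the order tends to infinity. At layer $t$, the order is $O(\sqrt t)$ and the number of completed blocks is $o(t)$. Lemma 4 therefore gives $\log D_t\le t\log\alpha+o(t)$, and Lemma 2 gives the matching lower bound. Moreover, $D_t<p$ for all $t>s$, so (12) holds for some $q<1$. ∎

## Appendix E. Proof of Theorem 2

Throughout this appendix, the family is optimal, and estimates involving $z\in K$ are uniform in $z$. Define
$$
W_j(z):=\sqrt\delta\,(G-z)Q_j,\qquad \mathbf W(z):=(W_j(z))_{j=0}^{T-1},\qquad \boldsymbol\xi:=(\xi_{j+1})_{j=0}^{T-1}.
$$
For every real $z$, the variable $W_j(z)-\xi_{j+1}$ is $\mathcal F_j$-measurable.

### 1) A three-term structure

For $j\ge1$, the identity $\langle\xi_{i+1},N_j\rangle=\sqrt p\,1_{\{i+1=j\}}$ gives
$$
GQ_j=Y_j+\varsigma_j\sqrt\alpha\,Y_{j-1}+\delta^{-1/2}\sum_{i<j}\langle\xi_{i+1},\tilde Q_j\rangle Y_i .
$$
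The last term has norm at most $C\|\tilde Q_j\|$, by Bessel's inequality and $Y_i=(I+J)Q_i$. On $S$, we also have $\sqrt\delta\,Q_j=\varsigma_j\xi_j/\sqrt\alpha+\sqrt\delta\,\tilde Q_j$.

Write $z=1+\alpha+2\sqrt\alpha\cos\vartheta\in K$. For $j\ge2$, we obtain on $S$
$$
W_j(z)=\xi_{j+1}-2\varsigma_j\xi_j\cos\vartheta+\varsigma_j\varsigma_{j-1}\xi_{j-1}+e_j(z),
$$
where $\|e_j(z)1_S\|\le C(\|\tilde Q_j\|+\|\tilde Q_{j-1}\|)$. Define the signed shift $\mathbf L$ by $(\mathbf L\mathbf v)_0=0$ and $(\mathbf L\mathbf v)_j=\varsigma_jv_{j-1}$. Then, on $S$,
$$
\mathbf W(z)=(\mathbf I-e^{\mathrm i\vartheta}\mathbf L)(\mathbf I-e^{-\mathrm i\vartheta}\mathbf L)\boldsymbol\xi+\mathbf e(z). \tag{20}
$$
This equation defines $e_0$ and $e_1$, which have bounded norms. The vector $\mathbf e(z)$ is affine in $z$, so $\Xi:=\max_{z\in K}|\mathbf e(z)|^2$ is attained at an endpoint of $K$. By (9),
$$
\mathsf E[\Xi\mid S]\le C(1+\Gamma)=o(T). \tag{21}
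$$

### 2) Volume estimates

We call a sequence of events $\Omega\subset S$, $\Omega\in\mathcal F_T$, *typical* if
$$
\mathsf P(\Omega)=e^{-o(T)}\qquad\text{and}\qquad\mathsf E[\Xi\mid\Omega]=o(T).
$$
By (21), any such events with probabilities bounded away from zero are typical. For a random vector $\mathbf V$, put $\operatorname{vol}(\mathbf V):=\sqrt{\det\operatorname{Cov}(\mathbf V\mid\Omega)}$.

**Lemma 5.** *For typical events and $z\in K$, the following statements hold.*

*(a) $\operatorname{vol}(\mathbf W(z))\le e^{o(T)}$, and hence $\operatorname{vol}(E_T,\mathbf W(z))\le\alpha^{T/2}e^{o(T)}$.*

*(b) $\operatorname{vol}(X,\mathbf W(z))\ge e^{-o(T)}$ and $\operatorname{vol}(E_T,\mathbf W(0))\ge e^{-o(T)}$.*

*(c) The least eigenvalue of $\operatorname{Cov}(\mathbf W(z)\mid\Omega)$ is at least $e^{-o(T)}$.*

*Proof.* Put $\boldsymbol\xi':=(\xi_0,\boldsymbol\xi)$ and $d:=T+1$. For $|\lambda|\le1/4$, Jensen's inequality and the chi-squared moment generating function give
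$$
\lambda\,\mathsf E\left[|\boldsymbol\xi'|^2-d\mid\Omega\right]\le2\lambda^2d-\log\mathsf P(\Omega).
$$
Taking small $\lambda$ of either sign yields
$$
\mathsf E\left[|\boldsymbol\xi'|^2\mid\Omega\right]=d+o(T). \tag{22}
$$

(a) For $0<r<1$, let $\mathbf F:=[(\mathbf I-re^{\mathrm i\vartheta}\mathbf L)(\mathbf I-re^{-\mathrm i\vartheta}\mathbf L)]^{-1}$. This matrix is real, has determinant one, and has norm at most $(1-r)^{-2}$. Every contraction $\mathbf U$ satisfies
$$
|(\mathbf I-r\mathbf U)\mathbf v|^2-r|(\mathbf I-\mathbf U)\mathbf v|^2=(1-r)\left(|\mathbf v|^2-r|\mathbf U\mathbf v|^2\right)\ge0,
$$
so $\|(\mathbf I-\mathbf U)(\mathbf I-r\mathbf U)^{-1}\|\le r^{-1/2}$. Applying this to $\mathbf U=e^{\pm\mathrm i\vartheta}\mathbf L$ in (20) gives
$$
|\mathbf F\mathbf W(z)|\le r^{-1}|\boldsymbol\xi|+(1-r)^{-2}\sqrt\Xi .
$$
Let $r\to1$ so slowly that $(1-r)^{-4}(1+\mathsf E[\Xi\mid\Omega])=o(T)$. By (22), the matrix $\boldsymbol\Sigma:=\operatorname{Cov}(\mathbf F\mathbf W(z)\mid\Omega)$ has trace at most $T+o(T)$. The arithmetic–geometric mean inequality gives $\operatorname{vol}(\mathbf W(z))^2=\det\boldsymbol\Sigma\le e^{o(T)}$. Adding the coordinate $E_T$ multiplies the volume by at most $\sqrt{D_T/\mathsf P(\Omega)}=\alpha^{T/2}e^{o(T)}$.

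(b) Conditionally on $\Omega$, the density of $\boldsymbol\xi'$ is the standard Gaussian density restricted to a Borel set and divided by $\mathsf P(\Omega\mid S)$. By (22), its differential entropy is
$$
\frac d2\log(2\pi)+\frac12\mathsf E\left[|\boldsymbol\xi'|^2\mid\Omega\right]+\log\mathsf P(\Omega\mid S)=\frac d2\log(2\pi e)+o(T).
$$
On $S$ and for any real $z$, the map $\boldsymbol\xi'\mapsto(X,\mathbf W(z))$ adds to each coordinate a measurable function of the preceding ones. It is a bijection, and it preserves Lebesgue measure by Fubini's theorem.

For $t<T$, the variable $GE_t$ is a linear combination of the entries of $\mathbf W(0)$. By (7), $X_T$ is therefore a deterministic function of $\mathbf W(0)$. Hence the map $(X,\mathbf W(0))\mapsto(X-X_T,\mathbf W(0))$ is also a measure-preserving bijection.

Both vectors in (b) thus have the same conditional entropy as $\boldsymbol\xi'$. Gaussian laws maximize entropy for a given covariance, so the entropy of a $d$-dimensional vector $\mathbf V$ is at most $\frac d2\log(2\pi e)+\log\operatorname{vol}(\mathbf V)$. This proves (b).

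(c) We have $\operatorname{Var}(X\mid\Omega)\le1/\mathsf P(\Omega)$, so (b) gives $\det\boldsymbol\Sigma\ge e^{-o(T)}$. The product of the largest $T-1$ eigenvalues of $\boldsymbol\Sigma$ is at most $(\operatorname{tr}\boldsymbol\Sigma/(T-1))^{T-1}\le e^{o(T)}$. Its least eigenvalue is therefore at least $e^{-o(T)}$. Since $\|\mathbf F\|^2=o(T)$, (c) follows. ∎

### 3) The residual polynomial

Rewrite (7) as $E_{t+1}=(1-\gamma_tz)E_t-\gamma_t(G-z)E_t+\Theta_t$. Iterating from layer $j$ gives
$$
E_T+(G-z)V_j(z)=\beta_{j,T}(z)E_j+\sum_{t=j}^{T-1}\beta_{t+1,T}(z)\Theta_t, \tag{23}
$$
where $V_j(z):=\sum_{t=j}^{T-1}\gamma_t\beta_{t+1,T}(z)E_t$. The variable $(G-z)V_j(z)$ is a linear combination of the entries of $\mathbf W(z)$ with deterministic coefficients.

**Lemma 6.** *Suppose that $j=o(T)$ and that each of $\Theta_j,\dots,\Theta_{T-1}$ is constant on a typical event $\Omega$. Then the conclusion of Theorem 2 holds.*

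*Proof.* Using the cross-covariance matrix, define
$$
\Phi(z):=\frac{\det\operatorname{Cov}\big((E_T,\mathbf W(z)),(E_T,\mathbf W(0))\mid\Omega\big)}{\operatorname{vol}(E_T,\mathbf W(0))^2}.
$$
This is a polynomial of degree at most $T$, and $\Phi(0)=1$. For $z\in K$, the Cauchy–Schwarz inequality for Gram determinants and Lemma 5 give
$$
|\Phi(z)|\le\frac{\operatorname{vol}(E_T,\mathbf W(z))}{\operatorname{vol}(E_T,\mathbf W(0))}\le\alpha^{T/2}e^{o(T)}.
$$
By Lemma 3, the normalized zero-counting measure of $\Phi$ converges to $\mu$.

The sum on the right of (23) is constant on $\Omega$ and does not affect covariances. A row operation therefore replaces $E_T$ in the first argument of the determinant by $\beta_{j,T}(z)E_j$. Hence $\beta_{j,T}$ divides $\Phi$. The zeros of $\Phi$ are $1/\gamma_j,\dots,1/\gamma_{T-1}$, counted with multiplicity, together with at most $j=o(T)$ others. ∎

### 4) Completion of the proof

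Under (U), take
$$
\Omega:=\{X>a+1,\ \text{and}\ |E_t|<1\text{ for all }s<t\le T\}.
$$
Its probability is at least $\mathsf P(X>a+1)-\sum_{t=s+1}^TD_t$, so it is typical. On $\Omega$, we have $X_{t+1}>a$ for $s\le t<T$. By (10), each $\Theta_t$ with $t\ge s$ is constant there. Lemma 6 applies with $j=s$.

Under (H), define the last time at which the estimate is erased:
$$
\tau:=\max\big(\{s\}\cup\{t:\ s<t\le T,\ X_t=0\}\big). \tag{24}
$$
The events $\Omega_j:=S\cap\{\tau=j\}$ divide $S$ into at most $T+1$ parts. The parts with $\mathsf P(\Omega_j\mid S)\ge1/(2T+2)$ together carry at least half of the probability of $S$. One of them therefore satisfies $\mathsf E[\Xi\mid\Omega_j]\le2\mathsf E[\Xi\mid S]$. This event $\Omega=\Omega_j$ is typical, and $\Theta_t=0$ on it for all $t\ge j$.

It remains to show that $j=o(T)$. If $j>s$, then $E_j=X$ on $\Omega$, and (23) gives
$$
\operatorname{vol}(E_T,\mathbf W(z))=|\beta_{j,T}(z)|\operatorname{vol}(X,\mathbf W(z)).
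$$
By (14) and Lemma 5,
$$
\alpha^{(T-j)/2}\le\|\beta_{j,T}\|_K\le\alpha^{T/2}e^{o(T)}.
$$
Hence $j=o(T)$ whether $j=s$ or $j>s$, and Lemma 6 applies. ∎

## Appendix F. Proof of Theorem 3

Fix $u$ and put $k=\lceil uT\rceil$. The constants $c$, $C$ and $\Lambda$ below do not depend on $u$, $\ell$ or $T$. All estimates hold for sufficiently large $T$.

We use an elementary bound. If a variable $V$ has a density bounded by $1/(v\sqrt{2\pi})$, then every event $F$ satisfies $\mathsf P(|V|\le v\mathsf P(F)/2)\le\mathsf P(F)/2$. Hence
$$
\mathsf E[V^21_F]\ge v^2\mathsf P(F)^3/8. \tag{25}
$$
By (6), this applies to $R_t$ plus any $\mathcal F_t$-measurable variable, with $v=|\gamma_t|\sigma_t/\sqrt\delta$.

*Step 1: $\sigma_t$ decays at most exponentially.* Let $t\ge s$. On $\{X_{t+1}\ne0\}$, the variable $-\sigma_{t+1}Q_{t+1}$ equals $R_t$ plus an $\mathcal F_t$-measurable variable. Thus
$$
\sigma_{t+1}\|Q_{t+1}1_F\|\ge c\,\sigma_t\mathsf P(F)^{3/2}\qquad\text{for }F\subset\{X_{t+1}\ne0\}. \tag{26}
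$$
For $F=\{X_{t+1}\ne0\}$, (12) gives $pq\ge D_{t+1}\ge p-\sqrt{3p\,\mathsf P(F)}$, so $\mathsf P(F)\ge c$. Therefore $\sigma_{t+1}\ge c\sigma_t$. Since $\sigma_s>0$ is fixed, $\sigma_t\ge e^{-Ct}$ for $t>s$.

*Step 2: some signal entries are last erased at a time of order $k$.* Define $\tau$ by (24). Applying (25) to $\xi_0$ gives $\mathsf P(S,X_t=0)\le2D_t^{1/3}$. By (12),
$$
\mathsf P(S,\tau>j)\le Cq^{j/3}\qquad(j\ge s). \tag{27}
$$
Fix an integer $\Lambda\ge3$ with $q^{\Lambda/3}<\alpha^{3/2}$. From now on, $u<1/\Lambda$.

We claim that $\mathsf P(X_t=0\mid S^c)>1/2$ for some $t\in(2k,3k]$. Suppose otherwise. Since $Q_t=\tilde Q_t$ on $S^c$, (26) then gives $\sigma_t\|\tilde Q_t\|\ge c\sigma_{t-1}$ throughout this range. By the arithmetic–geometric mean inequality,
$$
\sigma_{3k}\ge\sigma_{2k}\left(\frac{c^2k}{\sum_{t=1}^T\|\tilde Q_t\|^2}\right)^{k/2}.
$$
The denominator is $o(k)$ by (9), and $\sigma_{2k}\ge e^{-Ck}$. This contradicts $\sigma_{3k}^2\le D_{3k}\le p$ and proves the claim.

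For this $t$, recall that $X_t$ is a function of the variables $Z_0,\dots,Z_{t-1}$ in (16). The total variation distance between their Gaussian laws given $X=x$ and given $X=0$ is at most $|x|\sqrt{\delta H_{t-1}}/2$. By (17), $H_{t-1}\le C\alpha^{-3k}$. Hence $\mathsf P(X_t=0\mid X=x)\ge1/4$ whenever $|x|\le c\alpha^{3k/2}$. It follows that $\mathsf P(S,\tau>2k)\ge c\alpha^{3k/2}$.

By (27) and the choice of $\Lambda$, at least half of this probability comes from $2k<\tau\le\Lambda k$. Some $t_*\in(2k,\Lambda k]$ therefore gives an event $\Omega_*:=S\cap\{\tau=t_*\}$ of probability at least $e^{-Ck}$. By (25) and Step 1,
$$
\|R_{t_*-1}1_{\Omega_*}\|\ge e^{-Ck}. \tag{28}
$$

*Step 3: both sides of (23) are small.* For $\ell>0$, the mean of $\log|1-\gamma w|$ over the circle $|w-z|=\ell$ is
$$
\omega_{z,\ell}(\gamma):=\log\max\{\gamma\ell,\ |1-\gamma z|\}.
$$
Let $\phi_\ell(z)$ be the mean of $\phi$ over the same circle. For fixed $\ell$ and bounded $z$, the functions $\omega_{z,\ell}$ are uniformly bounded and Lipschitz on compact subsets of $(0,\infty)$. By Theorem 2, uniformly for bounded $z$,
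$$
\sum_{t=s}^{T-1}\omega_{z,\ell}(\gamma_t)=T\phi_\ell(z)+o(T). \tag{29}
$$

Using (27), fix a constant $j>s$ such that $\Omega:=S\cap\{\tau\le j\}$ has probability at least $p/2$. This event is typical. We have $\log|1-\gamma z|\le\omega_{z,\ell}(\gamma)$, and $\phi_\ell\to\log\sqrt\alpha$ uniformly on $K$ as $\ell\to0$. Thus (29) implies $\|\beta_{j,T}\|_K\le\alpha^{T/2}e^{o(T)}$.

On $\Omega$, (23) reads $(G-z)V_j(z)=\beta_{j,T}(z)E_j-E_T$. For $z\in K$, write $V_j(z)=\sum_{i<T}a_iQ_i$, so that $\sqrt\delta(G-z)V_j(z)=\sum_{i<T}a_iW_i(z)$. Lemma 5(c) now gives
$$
\|V_j(z)\|=\Big(\sum_{i<T}a_i^2\Big)^{1/2}\le\alpha^{T/2}e^{o(T)}.
$$
This is a bound on the whole probability space. Denoting the common value of the two sides of (23) by $\mathcal E(z)$, we obtain
$$
\|\mathcal E(z)\|\le\alpha^{T/2}e^{o(T)}\qquad(z\in K). \tag{30}
$$

*Step 4: the early steps cannot cluster.* On $\Omega_*$, we have $\Theta_t=0$ for $t\ge t_*$ and $\Theta_{t_*-1}=R_{t_*-1}$. Let $\Psi$ be the unit vector in the direction of $R_{t_*-1}1_{\Omega_*}$. Then $\langle\mathcal E(z),\Psi\rangle=\beta_{t_*,T}(z)f(z)$, where
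$$
f(z):=\beta_{j,t_*}(z)\langle E_j,\Psi\rangle+\sum_{t=j}^{t_*-1}\beta_{t+1,t_*}(z)\langle\Theta_t,\Psi\rangle .
$$
At $z_*:=1/\gamma_{t_*-1}$, only the term $t=t_*-1$ remains. By (28), $f(z_*)\ge e^{-Ck}$.

The polynomial $\beta_{t_*,T}f$ has degree at most $T$. By (30) and (14),
$$
\log|f(z)|+\log|\beta_{t_*,T}(z)|\le T\phi(z)+o(T)\qquad(z\in\mathbb C).
$$
Fix $\ell\in(0,1]$ and average over $|z-z_*|=\ell$. Subharmonicity of $\log|f|$ and (29) give
$$
-Ck\le\log f(z_*)\le\sum_{t=s}^{t_*-1}\log\max\left\{\gamma_t\ell,\ \left|1-\frac{\gamma_t}{\gamma_{t_*-1}}\right|\right\}+o(T).
$$
Each summand is at most $C$. If (13) fails, the $k$ summands with $k\le t<2k$ are each at most $\log(C\ell)$. Dividing by $k$ then gives
$$
-C\le\log(C\ell)+C\Lambda+o(1).
$$
This is false for a sufficiently small $\ell$, which can be chosen independently of $u$. Thus (13) holds.

Finally, for any fixed integer $M$, the windows with $u=(2\Lambda)^{-i}$, $1\le i\le M$, are disjoint for large $T$. The total variation of $\gamma_s,\dots,\gamma_{T-1}$ is then at least $M\ell$. Each monotone run contributes at most $\gamma_+-\gamma_-$ to it. Since $M$ is arbitrary, both the total variation and the number of changes of direction tend to infinity. ∎
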